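\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\newcommand{\vb}{\mathbf v}
\newcommand{\E}{\mathcal E}
\newcommand{\Pp}{\Pi^{\perp}}

\title{High-contrast locking of the space-time interface-fitted method for moving-subdomain control problems, and a locking-free modification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how space-time finite element approximations of an energy-regularized control problem depend on the diffusion contrast. A smooth connected inclusion of conductivity $\kappa_1\ge1$ is carried by a smooth incompressible flow inside a convex polytope of conductivity one, in up to three space dimensions. The regularization parameter is fixed, the flow is initially tangential to the boundary, and the desired state lies in $H^1$ and vanishes at the initial and final times. We prove that the interface-fitted method of Nguyen, Hoang, Le and Ta locks. If the quasi-uniform meshes are transversal to the time slices in one ball inside the inclusion, then for generic desired states, large $\kappa_1$ and small $h$, the energy error has exact order $\min\{1,h\sqrt{\kappa_1}\}$. If they are transversal throughout the inclusion and $\kappa_1h^2$ has a finite positive limit, a subsequence converges to the solution of a problem with a spurious fourth-order term in time. We characterize the fitted mesh families on which convergence is uniform in $\kappa_1$. We also give a local modification that converges at first order on every fitted family, with a constant independent of $\kappa_1$. On twice-refined meshes it needs no additional unknowns. The required regularity of the state and adjoint is proved, uniformly in $\kappa_1$.
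\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb R^m$, $m\in\{1,2,3\}$, be a bounded Lipschitz polytope and let $Q_T:=\Omega\times(0,T)$. A body $\Omega_1(t)\Subset\Omega$ with boundary $\Gamma(t)$ drifts through a surrounding medium $\Omega_2(t)$, following a divergence-free velocity $\vb$. We write $Q_1$, $\Gamma^*$ and $Q_2$ for the corresponding subsets of $Q_T$. The temperature $u(f)$ produced by a source $f$ is the weak solution of
\begin{equation}\label{eq:state}
\partial_tu+\vb\cdot\nabla u-\nabla\cdot(\kappa\nabla u)=f\ \text{ in }Q_T,\qquad
u=0\ \text{ on }\partial\Omega\times(0,T),\qquad u(\cdot,0)=0,
\end{equation}
where $\kappa=\kappa_1\ge1$ in $Q_1$ and $\kappa=1$ in $Q_2$. Equip $W:=L^2(0,T;H^1_0(\Omega))$ with the norm $\norm w_W^2:=\int_{Q_T}\kappa|\nabla w|^2$. For a desired state $u_d\in L^2(Q_T)$ and a fixed $\eta>0$, the control problem with energy regularization is
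\begin{equation}\label{eq:control}
\min_{f\in W'}\ J(f):=\frac12\norm{u(f)-u_d}_{L^2(Q_T)}^2+\frac\eta2\norm f_{W'}^2 .
\end{equation}

Nguyen, Hoang, Le and Ta \cite{NHLT} discretize \eqref{eq:control} with linear elements on unstructured simplicial meshes of $Q_T$ fitted to $\Gamma^*$. Their error constants depend on $\kappa$, and their experiments have contrast two. In the heat transfer and induction heating problems that motivate the model, a metal body may conduct thousands of times better than its surroundings. We ask whether fitting the mesh is enough in this regime.

In general it is not. For large $\kappa_1$, the temperature of the body is almost a function of time alone. On an unstructured mesh, the only piecewise linear functions of this kind are typically affine in $t$, so the discrete temperature cannot follow the true one. We quantify this obstruction and remove it.

\subsection{Relevant literature}

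The unstructured space-time method was analyzed by Steinbach \cite{St} and applied to control problems with energy regularization in \cite{LSTY,LSY}. Interface-fitted versions were studied for the forward problem in \cite{NLHT}, for an inverse problem in \cite{TNH}, and for \eqref{eq:control} in \cite{NHLT}. Assuming piecewise $H^2$ regularity of the state and adjoint, \cite[Theorem~4.5]{NHLT} gives the rates $h\sqrt{|\log h|}$ for $m=1$ and $h^{2/3}$ for $m=2$. It gives the rate $h$ under higher regularity. For elliptic interface problems, regularity estimates and methods that are robust in the contrast are known \cite{HZ,CGH,GSS}. We know of no corresponding result for moving interfaces on unstructured space-time meshes.

Seen in space-time, the diffusion tensor $\operatorname{diag}(\kappa I,0)$ is infinitely anisotropic. The closest relative of our negative results is therefore the locking of stationary anisotropic heat conduction on non-aligned meshes, studied by Babu\v ska and Suri \cite{BS}. Modified bilinear forms reduce that locking \cite{GLT,HP}; the analysis in \cite{HP} concerns bilinear elements and needs favorable meshes and boundary conditions. Our remedy combines three classical devices: selective reduced integration \cite{MH}, interpolation that preserves facet means \cite{CR,BR}, and harmonic averaging of the coefficient \cite{BO}.

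\subsection{Contributions and outline}

The following results hold for a smooth moving inclusion as in Hypothesis~\ref{hyp} and for quasi-uniform fitted meshes. Rates refer to desired states in $H^1(Q_T)$ that vanish at $t=0$ and $t=T$. A mesh family is called transversal if, roughly, it has no extended layers of nearly horizontal facets (Definition~\ref{def:trans}).

\begin{enumerate}
\item The state, the adjoint and their fluxes are piecewise regular, uniformly in $\kappa_1$ (Theorem~\ref{thm:reg}).
\item A local modification of the method has error $O(h)$ in the state, adjoint and control, uniformly in $\kappa_1$ (Corollary~\ref{cor:robust}). This follows from an estimate valid for every bounded measurable $\kappa\ge1$ and every shape-regular mesh, provided that the state and adjoint lie in $H^1(Q_T)$ (Theorem~\ref{thm:robust}).
\item The unmodified method has energy error $O(\min\{1,h\sqrt{\kappa_1}\})$. If the meshes are transversal in one ball of $Q_1$, this is sharp for generic $u_d$ and large $\kappa_1$, and the state-adjoint error tends to zero in $L^2$ exactly when $\kappa_1h^2\to0$. No fixed polynomial degree prevents locking on such meshes (Theorems~\ref{thm:sharp} and~\ref{thm:total}).
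\item The unmodified method converges uniformly in $\kappa_1$ if and only if the meshes split the inclusion into time slabs of vanishing thickness (Theorem~\ref{thm:slabs}).
\item If the meshes are transversal everywhere and $\kappa_1h^2\to\lambda\in(0,\infty)$, then along a subsequence the method solves a problem in which the temperature history of the body has a bending energy (Theorem~\ref{thm:limit}).
\end{enumerate}

The constants may depend on $\eta$, and the insulating limit $\kappa_1\to0$ is not treated. Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:reg} proves regularity. Section~\ref{sec:fem} introduces both methods and analyzes the modified one. Section~\ref{sec:lock} treats locking.

\section{Preliminaries}\label{sec:pre}

We write $(\cdot,\cdot)_G$ and $\norm\cdot_G$ for the inner product and norm of $L^2(G)$, and omit $G=Q_T$. Put $D:=(\nabla,\partial_t)$ and $Aw:=-\nabla\cdot(\kappa\nabla w)$. Let $U:=\{w\in W:\partial_tw\in W'\}$, and let $U_0$ and $U_T$ consist of those $w\in U$ that vanish at $t=0$ and $t=T$, respectively. Define
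\[
b(y,\varphi):=\langle\partial_ty,\varphi\rangle+(\vb\cdot\nabla y,\varphi),\qquad d(y,\varphi):=(\kappa\nabla y,\nabla\varphi).
\]
The velocity is always Lipschitz and divergence-free, so
\begin{equation}\label{eq:ibp}
b(y,\varphi)+b(\varphi,y)=(y(T),\varphi(T))_\Omega-(y(0),\varphi(0))_\Omega\qquad\forall y,\varphi\in U.
\end{equation}
By \cite[Theorems~2.1 and 3.1]{NHLT}, the optimal state and adjoint form the unique pair $(u,p)\in U_0\times W$ with
\begin{equation}\label{eq:sys}
\begin{aligned}
b(u,\varphi)+d(u+\eta^{-1}p,\varphi)&=0&&\forall\varphi\in W,\\
(u,\phi)-b(\phi,p)-d(\phi,p)&=(u_d,\phi)&&\forall\phi\in U_0.
\end{aligned}
\end{equation}
Moreover, $p\in U_T$ solves $-\partial_tp-\vb\cdot\nabla p+Ap=u-u_d$, and the optimal control is $f^*=-\eta^{-1}Ap$. The proofs apply to every $\kappa\in L^\infty(Q_T)$ with $\kappa\ge1$. Testing with $(\varphi,\phi)=(p,u)$, and then with $\varphi=u$, gives
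\begin{equation}\label{eq:energy}
\norm u^2+\eta^{-1}\norm p_W^2=(u_d,u),\qquad \norm u_W\le\eta^{-1}\norm p_W .
\end{equation}

Unless stated otherwise, we assume the following.

\begin{hypothesis}\label{hyp}
The polytope $\Omega$ is convex. The field $\vb$ is smooth on $\overline{Q_T}$, and $\vb(\cdot,0)$ is tangential to $\partial\Omega$. The set $\Omega_1(0)$ is nonempty, open and connected, with smooth boundary. Its images $\Omega_1(t)$ under the flow of $\vb$ satisfy $\overline{\Omega_1(t)}\subset\Omega$ for $0\le t\le T$. Finally, $\kappa=\kappa_1\ge1$ in $Q_1$ and $\kappa=1$ in $Q_2$.
\end{hypothesis}

Regular desired states are taken from
\[
Y:=\{w\in H^1(Q_T):w(0)=w(T)=0\}.
\]
The positive constants $C$ and $c$ never depend on $\kappa_1$ or $h$.

Fix $\zeta\in C^\infty(\overline{Q_T})$ that equals one near $\overline{Q_1}$ and zero near $\partial\Omega\times[0,T]$. The flow $\Phi_t$ of $\zeta\vb$ is a diffeomorphism of $\Omega$. It maps $\Omega_i(0)$ onto $\Omega_i(t)$ and preserves volume on $\Omega_1(0)$. We put $\dot w:=\partial_tw+\zeta\vb\cdot\nabla w$.

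Let $S^\delta:=\{(x,t)\in Q_T:\operatorname{dist}(x,\Gamma(t))\le\delta\}$. For small $\delta$ and $w\in H^1(Q_i)$, integration along spatial normals gives the familiar strip inequality (cf.\ \cite{LMWZ})
\begin{equation}\label{eq:strip}
\norm w_{S^\delta\cap Q_i}\le C\bigl(\delta^{1/2}\norm w_{\Gamma^*}+\delta\norm{\nabla w}_{S^\delta\cap Q_i}\bigr)\le C\delta^{1/2}\norm w_{H^1(Q_i)} .
\end{equation}

\section{Regularity of the optimality system}\label{sec:reg}

We begin with elliptic estimates of the type found in \cite{HZ,CGH}, and include the short proof.

\begin{lemma}\label{lem:ell}
For each $t\in[0,T]$ and $w\in H^1_0(\Omega)$, with $C$ independent of $t$,
\[
\norm{\kappa\nabla w}_\Omega\le C\norm{Aw}_{H^{-1}(\Omega)},\qquad
\norm{\kappa\nabla w}_{H^1(\Omega_1(t)\cup\Omega_2(t))}\le C\norm{Aw}_\Omega ,
\]
where the second estimate requires $Aw\in L^2(\Omega)$.
\end{lemma}

\begin{proof}
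We omit $t$; the constants are uniform because $\Phi$ is smooth. Let $\bar w$ be the mean of $w$ over $\Omega_1$. Testing with $w$ gives $\norm{\nabla w}_\Omega\le C\norm{Aw}_{H^{-1}}$. Extend $(w-\bar w)|_{\Omega_1}$ to $z\in H_0^1(\Omega)$ with $\norm{\nabla z}_\Omega\le C\norm{\nabla w}_{\Omega_1}$. Then
\[
\kappa_1\norm{\nabla w}^2_{\Omega_1}=\langle Aw,z\rangle-(\nabla w,\nabla z)_{\Omega_2}\le C\norm{Aw}_{H^{-1}}\norm{\nabla w}_{\Omega_1},
\]
which proves the first estimate.

Piecewise $H^2$ regularity is classical, and so is the second estimate for $\kappa_1$ in a bounded set. Neumann regularity in $\Omega_1$, with the continuity of the normal flux, and Dirichlet regularity in $\Omega_2$ give
\begin{align*}
\kappa_1\norm{w-\bar w}_{H^2(\Omega_1)}&\le C\bigl(\norm{Aw}_\Omega+\norm w_{H^2(\Omega_2)}\bigr),\\
\norm w_{H^2(\Omega_2)}&\le C\bigl(\norm{Aw}_\Omega+\norm{w-\bar w}_{H^2(\Omega_1)}+|\bar w|\bigr).
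\end{align*}
Here $|\bar w|\le C\norm{Aw}_\Omega$. For large $\kappa_1$, insert the second line into the first and absorb.
\end{proof}

Write $|w|_t^2:=\int_\Omega\kappa(\cdot,t)|\nabla w|^2$.

\begin{lemma}\label{lem:par}
Let $y=u(g)$ with $g\in L^2(Q_T)$. Then
\begin{equation}\label{eq:par1}
\norm y_{H^1(Q_T)}+\norm{Ay}+\norm{\kappa\nabla y}+\sup_t|y(t)|_t\le C\norm g .
\end{equation}
If also $\dot g\in L^2(Q_T)$ and $g(0)\in H_0^1(\Omega)$, then
\begin{multline}\label{eq:par2}
\norm y_{H^2(Q_1\cup Q_2)}+\norm{\kappa\nabla y}_{H^1(Q_1\cup Q_2)}+\norm{\dot y}_{H^1(Q_T)}\\
+\sup_t\bigl(|\dot y(t)|_t+\norm{y(t)}_{H^2(\Omega_2(t))}\bigr)\le C\bigl(\norm g+\norm{\dot g}+|g(0)|_0\bigr).
\end{multline}
Neither estimate needs $\vb(\cdot,0)$ to be tangential.
\end{lemma}

\begin{proof}
Let $\hat y(x,t):=y(\Phi_t(x),t)$ and denote time derivatives by primes, so that $\hat y'$ corresponds to $\dot y$. The equation becomes
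\[
(\omega\hat y',\varphi)_\Omega+s(\hat y,\varphi)=(\omega\hat g-\beta\cdot\nabla\hat y,\varphi)_\Omega,\qquad
s(w,\varphi):=\int_\Omega\kappa(\cdot,0)\,G\nabla w\cdot\nabla\varphi .
\]
The Jacobian $\omega>0$, the vector $\beta$ and the symmetric positive definite matrix $G$ are smooth in $(x,t)$ and independent of $\kappa_1$. Hence, in the norm $|\cdot|_0$, the form $s$ is coercive and $s,s',s''$ are bounded, uniformly in $\kappa_1$. The next two tests are made on Galerkin approximations, and the resulting bounds pass to the limit.

Testing with $\hat y'$ gives
\[
c\norm{\hat y'}_\Omega^2+\tfrac{d}{dt}s(\hat y,\hat y)\le C\bigl(|\hat y|_0^2+\norm{\hat g}^2_\Omega\bigr).
\]
Gronwall's lemma, the equation and Lemma~\ref{lem:ell} yield \eqref{eq:par1}. Bounds that are uniform in time hold at every $t$ by weak continuity.

For \eqref{eq:par2}, let $M$ be the bracket on its right-hand side. Include $g(0)$ in the Galerkin spaces, so that $\hat y'(0)=g(0)$. Differentiation gives
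\begin{equation}\label{eq:diff}
(\omega\hat y'',\varphi)_\Omega+s(\hat y',\varphi)+s'(\hat y,\varphi)=(r,\varphi)_\Omega,
\end{equation}
with $\norm r_\Omega\le C(\norm{\hat g}_\Omega+\norm{\hat g'}_\Omega+|\hat y|_0+|\hat y'|_0)$. For $\varphi=\hat y''$ this reads
\[
(\omega\hat y'',\hat y'')_\Omega+\frac d{dt}\Bigl[\frac12s(\hat y',\hat y')+s'(\hat y,\hat y')\Bigr]
=(r,\hat y'')_\Omega+\frac32s'(\hat y',\hat y')+s''(\hat y,\hat y').
\]
Young's inequality, \eqref{eq:par1} and Gronwall's lemma give $\norm{\hat y''}+\sup_t|\hat y'|_0\le CM$. This bounds the two terms of \eqref{eq:par2} that contain $\dot y$.

It follows that $Ay=g-\dot y-(1-\zeta)\vb\cdot\nabla y$ is bounded by $CM$ in $L^2(\Omega)$ at every time. By Lemma~\ref{lem:ell}, so are the piecewise spatial derivatives of $\kappa\nabla y$. Next, $|s'(\hat y,\varphi)|\le C\norm{\kappa\nabla y}_\Omega\norm{\nabla\varphi}_\Omega$, so \eqref{eq:diff} bounds $A\dot y$ in $L^2(0,T;H^{-1}(\Omega))$. Lemma~\ref{lem:ell} then gives $\norm{\kappa\nabla\dot y}\le CM$. The remaining derivatives are controlled in each $Q_i$ by
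\[
\partial_t\nabla y=\nabla\dot y-\nabla(\zeta\vb\cdot\nabla y),\qquad
\partial_t^2y=\partial_t\dot y-\partial_t(\zeta\vb\cdot\nabla y).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:reg}
Assume Hypothesis~\ref{hyp} and let $y\in\{u,p\}$. Then
\begin{equation}\label{eq:reg1}
\norm y_{H^1(Q_T)}+\norm{Ay}+\norm{\kappa\nabla y}\le C\norm{u_d}.
\end{equation}
If $u_d\in Y$, then also
\begin{equation}\label{eq:reg2}
\norm y_{H^2(Q_1\cup Q_2)}+\norm{\kappa\nabla y}_{H^1(Q_1\cup Q_2)}\le C\norm{u_d}_{H^1(Q_T)} .
\end{equation}
\end{theorem}

\begin{proof}
By \eqref{eq:energy}, $\norm u\le\norm{u_d}$. Apply \eqref{eq:par1} first to $p$, with time reversed, and then to $u$, with $g=f^*$. This gives \eqref{eq:reg1} and $|u(T)|_T\le C\norm{u_d}$.

If $u_d\in Y$, the source $u-u_d$ lies in $H^1(Q_T)$ and has final value $u(T)$. Hence \eqref{eq:par2} applies to $p$. Consequently,
\[
f^*=-\eta^{-1}\bigl(u-u_d+\dot p+(1-\zeta)\vb\cdot\nabla p\bigr)
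\]
is bounded in $H^1(Q_T)$ by $C\norm{u_d}_{H^1(Q_T)}$. At $t=0$ the first two terms vanish, and $|\dot p(0)|_0$ is bounded by \eqref{eq:par2}. The last term vanishes near $\Omega_1(0)$ and is bounded in $H^1(\Omega)$, again by \eqref{eq:par2}. Its trace on $\partial\Omega$ is a tangential derivative of $p(0)$, which is zero. Thus $f^*(0)\in H_0^1(\Omega)$ and $|f^*(0)|_0\le C\norm{u_d}_{H^1(Q_T)}$, so \eqref{eq:par2} applies to $u$.
\end{proof}

The next result specifies what we mean by a generic desired state.

\begin{corollary}\label{cor:generic}
For each $u_d\in L^2(Q_T)$, the pair $(u,p)$ converges in $L^2(Q_T)^2$ to a pair $(u_\infty,p_\infty)$ as $\kappa_1\to\infty$. For every ball $B\Subset Q_1$,
\[
N_B:=\{u_d\in L^2(Q_T):\partial_t^2p_\infty=0\text{ in }B\}
\]
is a proper closed subspace. In particular, $Y\setminus N_B$ is open and dense in $Y$.
\end{corollary}

\begin{proof}
By \eqref{eq:reg1}, $(u,p)$ has weak limit points in $H^1(Q_T)^2$, and their spatial gradients vanish in $Q_1$. They satisfy \eqref{eq:sys} with $\kappa=1$ for all test functions whose spatial gradients vanish in $Q_1$. The energy identity shows that there is only one such limit. Convergence in $L^2$ follows by compactness. The map $u_d\mapsto p_\infty$ is linear and bounded, so $N_B$ is a closed subspace.

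Choose $\gamma\in C_c^\infty(0,T)$ with $\gamma''\not\equiv0$ on $B$, and let $p_0:=\zeta\gamma$. Then $Ap_0=-\Delta p_0$ for every $\kappa_1$. Hence $p_0$ is the adjoint for the desired state
\[
u(\eta^{-1}\Delta p_0)+(\partial_t+\vb\cdot\nabla+\Delta)p_0 .
\]
By \eqref{eq:par1}, these desired states converge in $L^2(Q_T)$ along some sequence $\kappa_1\to\infty$. By \eqref{eq:reg1}, their limit has $p_\infty=p_0$, so it does not belong to $N_B$. The last assertion holds because $Y$ is dense in $L^2(Q_T)$.
\end{proof}

\section{Finite element discretization}\label{sec:fem}

Let $\{\mathcal T_h\}$ be a shape-regular family of conforming simplicial meshes of $Q_T$, with sufficiently small maximal diameter $h$. We denote by $\Pi$ the elementwise mean and put $\Pp:=I-\Pi$. Let $W_h\subset W$ be the space of continuous piecewise affine functions.

We call the family \emph{fitted} if it is quasi-uniform and some union of facets has the form
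\[
\Gamma_h^*=\{(x+r_h(x,t)\mathbf n(x,t),t):(x,t)\in\Gamma^*\},\qquad |r_h|\le Ch^2,
\]
where $\mathbf n$ is the unit normal of $\Gamma(t)$ and the functions $r_h$ are uniformly Lipschitz. This describes the piecewise linear interpolation of $\Gamma^*$ used in \cite{NHLT,NLHT}. The surface $\Gamma_h^*$ divides $Q_T$ into $Q_{1,h}$ and $Q_{2,h}$. Let $\kappa_h$ equal $\kappa_1$ on the first set and $1$ on the second. The symmetric difference $S_h$ of $Q_1$ and $Q_{1,h}$ lies in $S^{Ch^2}$.

On fitted meshes,
\begin{equation}\label{eq:p0}
\norm w_{S_h}+\norm{\Pp w}\le Ch\norm w_{H^1(Q_1\cup Q_2)} .
\end{equation}
To see this, replace $w$ on $Q_{i,h}$ by an $H^1$ extension of $w|_{Q_i}$. This changes $w$ only on $S_h$, so \eqref{eq:strip} and the elementwise Poincar\'e inequality apply. On arbitrary meshes the cut elements lie in $S^{Ch}$, and the bound for $\norm{\Pp w}$ holds with $h^{1/2}$ in place of $h$.

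\subsection{Two space-time methods}

Take a finite-dimensional space $X_h\subset W\cap H^1(Q_T)$ and an elementwise constant function $k_h\ge1$. Set $X_{h,0}:=X_h\cap U_0$ and
\[
d_h(y,\varphi):=(k_h\Pi\nabla y,\Pi\nabla\varphi)+(\Pp\nabla y,\Pp\nabla\varphi),\qquad\tn y^2:=d_h(y,y).
\]
Note that $\tn y\ge\norm{\nabla y}\ge c\norm y$. We seek $(u_h,p_h)\in X_{h,0}\times X_h$ such that
\begin{equation}\label{eq:disc}
\begin{aligned}
b(u_h,\varphi)+d_h(u_h+\eta^{-1}p_h,\varphi)&=0&&\forall\varphi\in X_h,\\
(u_h,\phi)-b(\phi,p_h)-d_h(\phi,p_h)&=(u_d,\phi)&&\forall\phi\in X_{h,0}.
\end{aligned}
\end{equation}
As in \eqref{eq:energy},
\begin{equation}\label{eq:denergy}
\norm{u_h}^2+\eta^{-1}\tn{p_h}^2=(u_d,u_h),\qquad
\tfrac12\norm{u_h(T)}_\Omega^2+\tn{u_h}^2\le\eta^{-1}\tn{p_h}\,\tn{u_h}.
\end{equation}
The square system \eqref{eq:disc} is therefore uniquely solvable. We consider two instances.

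\paragraph{The standard method.} The meshes are fitted, $X_h=W_h$ and $k_h=\kappa_h$. Then $d_h(y,\varphi)=(\kappa_h\nabla y,\nabla\varphi)$ on $X_h$, and \eqref{eq:disc} is the method analyzed in \cite{NHLT}.

\paragraph{The averaged method.} The meshes are arbitrary, and $k_h:=(\Pi\kappa^{-1})^{-1}$ is the harmonic mean. The space $X_h$ contains $W_h$ and one function $\chi_F$ for each facet $F\not\subset\partial\Omega\times[0,T]$. This function has mean one on $F$, vanishes on all other facets and on all elements not containing $F$, and satisfies $|D\chi_F|\le C/\operatorname{diam}F$.

\medskip
Polynomial facet bubbles are one choice for $\chi_F$. Another is to refine $\mathcal T_h$ uniformly twice and let $X_h$ consist of all continuous piecewise affine functions in $W$ on the refined mesh. Each edge is then divided into $4\ge m+1$ parts. Every facet of $\mathcal T_h$ thus has an interior node, and a multiple of its hat function serves as $\chi_F$. With this choice the averaged method has exactly the unknowns of the standard method on the refined mesh. Only the diffusion matrix changes, and it is assembled over the parent elements.

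For $y\in\{u,p\}$ write $\sigma_y:=\kappa\nabla y$. We measure the error by
\[
\E:=\sum_{y\in\{u,p\}}\Bigl(\norm{\nabla(y-y_h)}+\norm{k_h^{-1/2}(\sigma_y-k_h\Pi\nabla y_h)}\Bigr).
\]
For the standard method, the function in the second norm equals $\kappa^{1/2}\nabla(y-y_h)$ outside $S_h$. By \eqref{eq:reg1} and \eqref{eq:denergy}, both methods satisfy
\begin{equation}\label{eq:bounded}
\E\le C\norm{u_d}.
\end{equation}

\subsection{Error estimates}

The next lemma and Theorem~\ref{thm:robust} do not use Hypothesis~\ref{hyp}.

\begin{lemma}\label{lem:strang}
Let $1\le\kappa\in L^\infty(Q_T)$ and $u,p\in H^1(Q_T)$. For all $\tilde u,\tilde p\in X_h$ with $\tilde u(0)=0$ and $\tilde p(T)=0$, we have $\E\le CR$, where
\[
R:=\sum_{y\in\{u,p\}}\Bigl(\norm{D(y-\tilde y)}+\norm{\Pp\nabla y}+\norm{\Pp\sigma_y}+\norm{k_h^{-1/2}\Pi(\sigma_y-k_h\nabla\tilde y)}\Bigr).
\]
The constant depends only on $\Omega$, $\norm\vb_{L^\infty}$ and $\eta$.
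\end{lemma}

\begin{proof}
For $\varphi\in X_h$, the quantity
\[
\delta_y(\varphi):=d_h(\tilde y,\varphi)-d(y,\varphi)
=(\Pi(k_h\nabla\tilde y-\sigma_y),\Pi\nabla\varphi)+(\Pp(\nabla\tilde y-\sigma_y),\Pp\nabla\varphi)
\]
is bounded by $R\tn\varphi$. Put $e:=\tilde u-u_h$ and $q:=\tilde p-p_h$. From \eqref{eq:sys} and \eqref{eq:disc},
\begin{align*}
b(e,\varphi)+d_h(e+\eta^{-1}q,\varphi)&=b(\tilde u-u,\varphi)+\delta_u(\varphi)+\eta^{-1}\delta_p(\varphi),\\
(e,\phi)-b(\phi,q)-d_h(\phi,q)&=(\tilde u-u,\phi)+b(\tilde p-p,\phi)-\delta_p(\phi).
\end{align*}
In the second line we used \eqref{eq:ibp}, $\phi(0)=0$ and $(\tilde p-p)(T)=0$. The right-hand sides are at most $CR\tn\varphi$ and $CR\tn\phi$. The choice $\varphi=e$ gives $\tn e\le\eta^{-1}\tn q+CR$. The choice $(\varphi,\phi)=(q,e)$ gives $\tn q^2\le CR(\tn q+\tn e)$. Hence $\tn e+\tn q\le CR$, and the triangle inequality finishes the proof.
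\end{proof}

Part (a) below is a variant of Veeser's localization theorem \cite{Ve}. Part (b) is the usual facet correction \cite{BR}.

\begin{lemma}\label{lem:int}
Let $\Sigma$ be $\partial\Omega\times[0,T]$, possibly together with the bottom or the top of $Q_T$. Let $w\in H^1(Q_T)$ vanish on $\Sigma$.
\begin{enumerate}
\item[(a)] There is $\mathcal J_hw\in W_h$ that vanishes on $\Sigma$ and satisfies $\norm{D(w-\mathcal J_hw)}\le C\norm{\Pp Dw}$. If the mesh is fitted and $w$ is continuous and piecewise affine on $\overline{Q_{1,h}}$, then $\mathcal J_hw=w$ there.
\item[(b)] For the averaged method, there is $\mathcal F_hw\in X_h$ that vanishes on $\Sigma$ and satisfies
\[
\norm{D(w-\mathcal F_hw)}\le C\norm{\Pp Dw},\qquad\Pi\nabla\mathcal F_hw=\Pi\nabla w .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For an element $K$ of diameter $h_K$, let $\epsilon_K:=\norm{\Pp Dw}_K$, and let $\bar\epsilon_K$ be the sum of $\epsilon_{K'}$ over all $K'$ touching $K$. Let $P_K$ be the affine function with the same mean and the same mean space-time gradient on $K$ as $w$. The Poincar\'e and trace inequalities give
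\[
\norm{w-P_K}_K+h_K^{1/2}\norm{w-P_K}_{\partial K}\le Ch_K\epsilon_K .
\]
Thus $|P_K-P_{K'}|\le Ch_K^{(1-m)/2}(\epsilon_K+\epsilon_{K'})$ on a common facet, and $|P_K|\le Ch_K^{(1-m)/2}\epsilon_K$ on a facet in $\Sigma$.

At a vertex $z\in\Sigma$, set $\mathcal J_hw(z):=0$. At any other vertex, set $\mathcal J_hw(z):=P_{K_z}(z)$, where $K_z\ni z$ is chosen in $Q_{1,h}$ whenever possible. The elements around a vertex are connected through facets, so $|\mathcal J_hw-P_K|\le Ch_K^{(1-m)/2}\bar\epsilon_K$ on $K$. An inverse estimate gives $\norm{D(w-\mathcal J_hw)}_K\le C\bar\epsilon_K$, and (a) follows.

Let $\alpha_F$ be the mean of $w-\mathcal J_hw$ on a facet $F\subset K$. Then $|\alpha_F|\le Ch_K^{(1-m)/2}\bar\epsilon_K$. Hence $\mathcal F_hw:=\mathcal J_hw+\sum_{F\not\subset\Sigma}\alpha_F\chi_F$ satisfies the stated bound. It has the same facet means as $w$, so the divergence theorem gives $\Pi\nabla\mathcal F_hw=\Pi\nabla w$.
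\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{thm:robust}
Let $\kappa\in L^\infty(Q_T)$ be any coefficient with $\kappa\ge1$, and assume that $u,p\in H^1(Q_T)$. On any shape-regular mesh, the averaged method and the control $f_h:=\eta^{-1}\nabla\cdot(k_h\Pi\nabla p_h)$ satisfy
\[
\E+\norm{f^*-f_h}_{W'}\le C\sum_{y\in\{u,p\}}\bigl(\norm{\Pp Dy}+\norm{\Pp(\kappa\nabla y)}\bigr).
\]
The constant depends only on $\Omega$, $\norm\vb_{L^\infty}$, $\eta$, the shape regularity and the bound on the functions $\chi_F$. In particular, it is independent of $\kappa$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:strang} with $\tilde y=\mathcal F_hy$, where $\Sigma$ includes the bottom for $y=u$ and the top for $y=p$. Only the last term of $R$ needs attention. We have
\[
k_h\Pi\nabla\tilde y-\Pi\sigma_y=k_h\Pi(\kappa^{-1}\sigma_y)-\Pi\sigma_y=k_h\Pi(\kappa^{-1}\Pp\sigma_y).
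\]
The Cauchy--Schwarz inequality on each element and $k_h\Pi\kappa^{-1}=1$ give
\[
k_h\,|\Pi(\kappa^{-1}\Pp\sigma_y)|^2\le\Pi\bigl(\kappa^{-1}|\Pp\sigma_y|^2\bigr).
\]
So that term is at most $\norm{\Pp\sigma_y}$, which proves the bound for $\E$.

For an elementwise constant field $\tau$ we have $\norm{\kappa^{-1/2}\tau}=\norm{k_h^{-1/2}\tau}$. Therefore
\[
\eta\norm{f^*-f_h}_{W'}\le\norm{\kappa^{-1/2}(\sigma_p-k_h\Pi\nabla p_h)}\le\norm{\Pp\sigma_p}+\E .\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:robust}
Assume Hypothesis~\ref{hyp} and let $u_d\in Y$. On fitted meshes, the averaged method satisfies, for all $\kappa_1\ge1$,
\[
\E+\norm{f^*-f_h}_{W'}\le Ch\norm{u_d}_{H^1(Q_T)},\qquad
0\le J(f_h)-J(f^*)\le Ch^2\norm{u_d}^2_{H^1(Q_T)} .
\]
On arbitrary shape-regular meshes the same holds with $h^{1/2}$ in place of $h$. In both cases, $\sup_{\kappa_1\ge1}\E\to0$ as $h\to0$ for every $u_d\in L^2(Q_T)$.
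\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:robust}, \eqref{eq:p0} and \eqref{eq:reg2}. Since $J$ is quadratic and $f^*$ is its minimizer,
\[
2\bigl(J(f_h)-J(f^*)\bigr)=\norm{u(f_h-f^*)}^2+\eta\norm{f_h-f^*}_{W'}^2\le C\norm{f_h-f^*}^2_{W'}.
\]
The last assertion follows from \eqref{eq:bounded} and the density of $Y$ in $L^2(Q_T)$.
\end{proof}

\section{Locking of the standard method}\label{sec:lock}

From now on the meshes are fitted and, except in Theorem~\ref{thm:total}, $(u_h,p_h)$ is computed by the standard method.

\begin{definition}\label{def:trans}
The family is \emph{transversal in} a set $G\subset Q_T$ if there are $\theta>0$ and $L\in\mathbb N$ with the following property. Any two elements of $Q_{1,h}$ whose common facet meets $G$ are joined by a chain of at most $L$ elements of $Q_{1,h}$, in which consecutive elements share a facet whose unit normal $(n_x,n_t)$ satisfies $|n_x|\ge\theta$.
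\end{definition}

Isolated horizontal facets are allowed. Moreover, transversality in $Q_T$ can be produced by an arbitrarily small relative perturbation. Move the vertices with $0<t<T$, one after another, by at most $\varepsilon h$ along the curves $t\mapsto(\Phi_t(x),t)$; these curves preserve $\Gamma^*$. Each vertex has boundedly many neighbors, so every edge not contained in the bottom or top can be given a time extent of at least $c\varepsilon h$. Every interior facet then has $|n_x|\ge c\varepsilon$.

\subsection{The exact order}

On a transversal mesh, the spatial gradient of a finite element function controls a higher time derivative.

\begin{lemma}\label{lem:rigid}
Let the family be transversal in a ball $B\Subset Q_1$, and fix $\psi\in C_c^\infty(B)$ and $k\ge1$. For small $h$, every continuous piecewise polynomial $w_h$ of degree at most $k$ and every $g\in H^1(B)^m$ satisfy
\[
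|(w_h,\partial_t^{k+1}\psi)|\le Ch^{-k}\bigl(\norm{\nabla w_h-g}_B+h\norm{Dg}_B\bigr).
\]
\end{lemma}

\begin{proof}
Let $w_K$ be the polynomial that agrees with $w_h$ on $K$. Integrating by parts $k+1$ times on each element gives
\[
|(w_h,\partial_t^{k+1}\psi)|\le C\sum_{F=K\cap K'}\ \sum_{j=1}^k\int_F|\partial_t^j(w_K-w_{K'})|,
\]
where $F$ runs over the facets meeting $\operatorname{supp}\psi$. For small $h$ the associated chains lie in $B$. Write $w_K-w_{K'}$ as the sum of the differences $q=w_{K_1}-w_{K_2}$ over consecutive elements of the chain.

Each $q$ vanishes on the hyperplane of the facet $F'=K_1\cap K_2$. Every point within distance $Ch$ of $F'$ is joined to this hyperplane by a purely spatial segment of length at most $Ch/\theta$. Integrate $\nabla q$ along that segment and use the equivalence of norms for polynomials. We obtain
\[
|q|\le Ch^{1-(m+1)/2}\epsilon_{F'}\quad\text{on }K,\qquad
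\epsilon_{F'}:=\min_{a\in\mathbb R^m}\norm{\nabla w_h-a}_{K_1\cup K_2}.
\]
By an inverse estimate, $\int_F|\partial_t^jq|\le Ch^{(m+1)/2-k}\epsilon_{F'}$. There are $O(h^{-m-1})$ facets $F'$, and each occurs in boundedly many chains. The total is therefore at most $Ch^{-k}(\sum_{F'}\epsilon_{F'}^2)^{1/2}$. Finally, the Poincar\'e inequality gives $\epsilon_{F'}\le\norm{\nabla w_h-g}_{K_1\cup K_2}+Ch\norm{Dg}_{K_1\cup K_2}$.
\end{proof}

\begin{theorem}\label{thm:sharp}
Assume Hypothesis~\ref{hyp} and let $u_d\in Y$. On fitted meshes, the standard method satisfies
\begin{equation}\label{eq:upper}
\E\le C\min\{1,h\sqrt{\kappa_1}\}\,\norm{u_d}_{H^1(Q_T)} .
\end{equation}
Suppose that the family is transversal in a ball $B\Subset Q_1$ and that $u_d\notin N_B$. Then there are $c,h_0,\kappa_*>0$, depending on $u_d$, such that for $h\le h_0$ and $\kappa_1\ge\kappa_*$,
\begin{equation}\label{eq:lower}
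\E\ge c\min\{1,h\sqrt{\kappa_1}\},\qquad
\norm{u-u_h}+\norm{p-p_h}\ge c\min\{1,\kappa_1h^2\}.
\end{equation}
In this case, along any sequence $(h,\kappa_1)$ with $h\to0$, each of these two errors tends to zero if and only if $\kappa_1h^2\to0$.
\end{theorem}

\begin{proof}
Use Lemma~\ref{lem:strang} with $\tilde y=\mathcal J_hy$. By \eqref{eq:p0} and \eqref{eq:reg2}, the first three terms of $R$ are $O(h)$. The last is at most
\[
\norm{\kappa_h^{-1/2}(\sigma_y-\kappa_h\nabla\tilde y)}
\le\sqrt{\kappa_1}\bigl(\norm{\nabla(y-\tilde y)}+\norm{\nabla y}_{S_h}\bigr)+\norm{\sigma_y}_{S_h}
\le Ch\sqrt{\kappa_1}\norm{u_d}_{H^1(Q_T)} .
\]
Together with \eqref{eq:bounded}, this proves \eqref{eq:upper}.

For the lower bounds, let the constants depend on $u_d$ and put
\[
e_0:=\norm{u-u_h}+\norm{p-p_h},\qquad e_1:=\sqrt{\kappa_1}\,\norm{\nabla(p-p_h)}_B .
\]
Choose $\psi\in C_c^\infty(B)$ with $(p_\infty,\partial_t^2\psi)\ne0$. By \eqref{eq:reg2}, $\norm{D\nabla p}_B\le C/\kappa_1$. Lemma~\ref{lem:rigid} with $k=1$, $w_h=p_h$ and $g=\nabla p$ gives
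\[
|(p,\partial_t^2\psi)|\le C\Bigl(e_0+\frac{e_1}{h\sqrt{\kappa_1}}+\frac1{\kappa_1}\Bigr).
\]
The left-hand side has a positive limit as $\kappa_1\to\infty$. Hence, for large $\kappa_1$,
\begin{equation}\label{eq:alt}
e_0\ge c\qquad\text{or}\qquad e_1\ge ch\sqrt{\kappa_1}.
\end{equation}
Since $B\subset Q_{1,h}$ for small $h$, we have $e_0+e_1\le C\E$. The first bound in \eqref{eq:lower} follows.

For the second bound, expand
\[
e_1^2\le\norm{\kappa_h^{-1/2}(\sigma_p-\kappa_h\nabla p_h)}^2
=\norm{\kappa_h^{-1/2}\sigma_p}^2-2(Ap,p_h)+\tn{p_h}^2 .
\]
By \eqref{eq:p0}, the first term is at most $\norm p_W^2+\norm{\sigma_p}_{S_h}^2\le\norm p_W^2+Ch^2$. By \eqref{eq:reg1}, $(Ap,p_h)\ge\norm p_W^2-Ce_0$. The two energy identities give
\[
\tn{p_h}^2-\norm p_W^2=\eta\,(u_d-u-u_h,u_h-u)\le Ce_0 .
\]
Thus $e_1^2\le C(e_0+h^2)$. In the second case of \eqref{eq:alt} we obtain $e_0\ge(c\kappa_1-1)h^2$, and it remains to increase $\kappa_*$.
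\end{proof}

Raising the polynomial degree does not remove locking. The next result also gives explicit data for which the computed solution collapses to zero.

\begin{theorem}\label{thm:total}
Assume Hypothesis~\ref{hyp}, and let the fitted family be transversal in a ball $B\Subset Q_1$. In \eqref{eq:disc}, take the unmodified form $d_h(y,\varphi)=(\kappa_h\nabla y,\nabla\varphi)$ and any space $X_h\subset W$ of continuous piecewise polynomials of degree at most $k$ on $\mathcal T_h$. Let $u_d=\partial_t^{k+1}\psi$, where $\psi\in C_c^\infty(B)$ is nonnegative and nonzero. Then, for small $h$ and all $\kappa_1\ge1$,
\[
\norm u\ge c,\qquad\text{whereas}\qquad\tn{u_h}+\tn{p_h}\le\frac C{h^k\sqrt{\kappa_1}},
\]
with constants depending on $\psi$ and $k$.
\end{theorem}

\begin{proof}
The function $\gamma(t):=\int_\Omega u_d(x,t)\,dx$ is nonzero and belongs to $C_c^\infty(0,T)$. Test \eqref{eq:sys} with $\phi=\zeta\gamma$, for which $A\phi=-\Delta\phi$. This gives $\int_0^T\gamma^2\le C(\norm u+\norm p)$. Since $\norm p^2\le C\norm u$ by \eqref{eq:energy}, we get $\norm u\ge c$.

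The relations \eqref{eq:denergy} remain valid. With Lemma~\ref{lem:rigid} for $g=0$, they yield
\[
\tn{u_h}^2+\tn{p_h}^2\le C(u_d,u_h)\le Ch^{-k}\kappa_1^{-1/2}\tn{u_h}.\qedhere
\]
\end{proof}

\subsection{Meshes without locking}

Call $t\in[0,T]$ a \emph{level time} if the plane $\mathbb R^m\times\{t\}$ meets the interior of no element of $Q_{1,h}$. There are finitely many level times, including $0$ and $T$. Let $\tau_h$ be the largest gap between consecutive ones.

\begin{theorem}\label{thm:slabs}
Assume Hypothesis~\ref{hyp}. For the standard method on a fitted family, the following statements are equivalent as $h\to0$:
\begin{enumerate}
\item[(a)] $\tau_h\to0$;
\item[(b)] $\sup_{\kappa_1\ge1}\E\to0$ for every $u_d\in L^2(Q_T)$;
\item[(c)] $\sup_{\kappa_1\ge1}\norm{u-u_h}\to0$ for every $u_d\in C_c^\infty(Q_T)$.
\end{enumerate}
Moreover, $\E\le C(\sqrt h+\tau_h)\norm{u_d}_{H^1(Q_T)}$ for all $u_d\in Y$ and $\kappa_1\ge1$.
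\end{theorem}

\begin{proof}
We first prove the estimate, with $\norm{u_d}_{H^1(Q_T)}=1$. For $\kappa_1\le1/h$ it follows from \eqref{eq:upper}, so let $\kappa_1>1/h$. For $y\in\{u,p\}$, let $\gamma(t)$ be the mean of $y(t)$ over $\Omega_1(t)$, and put $z:=y-\zeta\gamma$. The mean of $\dot y(t)$ is $\gamma'(t)$. The Poincar\'e inequality in $\Omega_1(t)$ and \eqref{eq:reg2} therefore give
\[
\norm\gamma_{H^2(0,T)}+\norm z_{H^2(Q_2)}\le C,\qquad
\norm z_{H^1(Q_1)}\le C\norm{\nabla y}_{H^1(Q_1)}\le C/\kappa_1\le Ch .
\]
Define the cutoff
\begin{equation}\label{eq:rho}
\rho_h(x,t):=\min\bigl\{1,\bigl(h^{-1}\operatorname{dist}(x,\Omega_1(t))-1\bigr)_+\bigr\}.
\end{equation}
It vanishes on $Q_{1,h}$, equals one outside $Q_1\cup S^{2h}$, and satisfies $|D\rho_h|\le C/h$. By \eqref{eq:strip}, $\norm{Dz}_{S^{2h}\cap Q_2}\le Ch^{1/2}$ and $\norm z_{S^{2h}\cap Q_2}\le Ch^{3/2}$. Hence $\norm{D((1-\rho_h)z)}\le C\sqrt h$.

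Let $\bar\gamma$ interpolate $\gamma$ linearly between the level times, and put $w:=\zeta\bar\gamma+\rho_hz$. Then $\norm{D(y-w)}\le C(\sqrt h+\tau_h)$, and $w$ satisfies the same homogeneous boundary conditions as $y$. On $Q_{1,h}$ we have $w=\bar\gamma$, which is affine on every element. By Lemma~\ref{lem:int}(a) and \eqref{eq:p0}, the function $\tilde y:=\mathcal J_hw$ satisfies
\[
\nabla\tilde y=0\ \text{ on }Q_{1,h},\qquad\norm{D(y-\tilde y)}\le C(\sqrt h+\tau_h).
\]
Consequently,
\[
\norm{\kappa_h^{-1/2}(\sigma_y-\kappa_h\nabla\tilde y)}
\le\kappa_1^{-1/2}\norm{\sigma_y}+\norm{\nabla(y-\tilde y)}+\norm{\sigma_y-\nabla y}_{S_h}\le C(\sqrt h+\tau_h).
\]
Lemma~\ref{lem:strang} gives the estimate. With \eqref{eq:bounded} and density, it shows that (a) implies (b). Clearly (b) implies (c).

If (a) fails, some fixed open interval $I$ contains no level time along a sequence $h\to0$. Take $u_d=\partial_t^2\psi$, where $\psi\ge0$ is smooth, nonzero and supported in a ball $B\Subset Q_1\cap(\Omega\times I)$. The first part of the proof of Theorem~\ref{thm:total} gives $\norm u\ge c$ for all $\kappa_1$.

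Fix a small $h$ in the sequence, and let $w_h\in W_h$ satisfy $\nabla w_h=0$ on $Q_{1,h}$. The time slices of $Q_{1,h}$ are connected, so $w_h$ depends only on $t$ there. Each $t\in I$ is interior to the time range of an element of $Q_{1,h}$, so this function of $t$ is affine on $I$. Thus $(u_d,w_h)=0$. Since $W_h$ is finite-dimensional, there is a constant $C_h$ with $|(u_d,w_h)|\le C_h\norm{\nabla w_h}_{Q_{1,h}}$ on all of $W_h$. By \eqref{eq:denergy}, $u_h\to0$ as $\kappa_1\to\infty$. Hence $\sup_{\kappa_1}\norm{u-u_h}\ge c$, and (c) fails.
\end{proof}

\subsection{The limit problem at the threshold}

We finally identify what the standard method computes when $\kappa_1h^2\to\lambda\in(0,\infty)$. Let
\[
W_*:=\{w\in W:\ w=\gamma_w(t)\text{ in }Q_1\text{ for some }\gamma_w\in H^2(0,T)\}.
\]
For a measurable weight with $c\le\mu\le C$, this is a Hilbert space with the inner product
\begin{equation}\label{eq:dlambda}
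d_\lambda(y,\varphi):=(\nabla y,\nabla\varphi)+\lambda\int_0^T\mu\,\gamma_y''\gamma_\varphi''\,dt .
\end{equation}
The first term is the energy of the problem with a perfectly conducting body. The second is the bending energy of a beam laid along the time axis.

Composition with $\Phi$ maps $w-\zeta\gamma_w$ into $L^2(0,T;H^1_0(\Omega_2(0)))$. Hence $Z:=W_*\cap H^1(Q_T)$ is dense in $W_*$. Let $Z_0:=Z\cap U_0$. We define $U_*$ as the set of limits $w$ in $W_*$ of sequences $w_n\in Z_0$ for which $b(w_n,\cdot)$ converges in $W_*'$, and we call the latter limit $b(w,\cdot)$. It does not depend on the sequence. Indeed, if $w=0$, then $\norm{w_n(T)}^2_\Omega=2b(w_n,w_n)\to0$, and \eqref{eq:ibp} gives $b(w_n,\varphi)\to0$ for $\varphi\in Z$.

\begin{theorem}\label{thm:limit}
Assume Hypothesis~\ref{hyp}, and take a sequence of fitted meshes with $h\to0$ that is transversal in $Q_T$. There are a subsequence and a weight $c\le\mu\le C$, both independent of $u_d$, $\eta$ and $\lambda$, with the following property. If $\kappa_1h^2\to\lambda\in(0,\infty)$ along the subsequence, then for every $u_d\in L^2(Q_T)$,
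\[
(u_h,p_h)\to(u_\lambda,p_\lambda)\quad\text{in }L^2(Q_T)^2,
\]
where $(u_\lambda,p_\lambda)$ is the unique solution of \eqref{eq:sys} with $(U_0,W,d)$ replaced by $(U_*,W_*,d_\lambda)$. If $u_d\in Y\setminus N_B$ for some ball $B\Subset Q_1$, this pair differs from the true limit $(u_\infty,p_\infty)$.
\end{theorem}

\begin{proof}
The graph description of $\Gamma_h^*$ yields uniformly bi-Lipschitz maps of $Q_T$ that preserve $t$ and take $Q_1$ onto $Q_{1,h}$. The sets $Q_{1,h}$ thus have uniform Poincar\'e constants. Extending in the spatial variables of $\Omega_1(0)$, we also obtain uniformly bounded extension operators $H^1(Q_{1,h})\to H^1(Q_T)\cap W$ that preserve zero initial values.

On $W_h$, put $F_h(v,w):=h^{-2}(\nabla v,\nabla w)_{Q_{1,h}}$ and $F_h(w):=F_h(w,w)$. For a function $\gamma(t)$, write $w_h\leadsto\gamma$ if $F_h(w_h)$ is bounded and $\norm{w_h-\gamma}_{H^1(Q_{1,h})}\to0$. Let $\mathcal L_h$ denote nodal interpolation.

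\emph{Step 1: compactness.} Suppose that $F_h(w_h)$ and $\norm{w_h}_{Q_{1,h}}$ are bounded. The jump $[Dw_h]$ across a facet is parallel to its normal. Hence $|[Dw_h]|\le\theta^{-1}|[\nabla w_h]|$ on the facets of a chain, and
\[
\sum_Fh^{m-1}|[Dw_h]_F|^2\le CF_h(w_h),
\]
where the sum runs over the interior facets of $Q_{1,h}$. Averaging $\partial_tw_h$ at the vertices gives a continuous piecewise affine function $g_h$ with
\[
h^{-2}\norm{\partial_tw_h-g_h}_{Q_{1,h}}^2+\norm{Dg_h}^2_{Q_{1,h}}\le CF_h(w_h).
\]
For a fixed $\chi\in C_c^\infty(Q_1)$ with integral one, $(\partial_tw_h,\chi)=-(w_h,\partial_t\chi)$ is bounded. By the Poincar\'e inequality, $g_h$ and then $w_h$ are bounded in $H^1(Q_{1,h})$. Extend both to $Q_T$ and apply Rellich's theorem. Along a subsequence, $w_h\leadsto\gamma$ for some $\gamma\in H^2(0,T)$, and $\int_0^T|\gamma''|^2\le C\liminf F_h(w_h)$.

\emph{Step 2: the limit energy.} For $\gamma\in H^2(0,T)$, let $\gamma_h:=\mathcal L_h(\zeta\gamma)$. On an element $K$ of $Q_{1,h}$ with time range $I_K$, comparison with an affine function of $t$ gives
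\begin{equation}\label{eq:1d}
\norm{D(\gamma-\gamma_h)}_K^2\le Ch^{m+2}\int_{I_K}|\gamma''|^2 .
\end{equation}
Each $t$ lies in $O(h^{-m})$ of these ranges. Thus $\gamma_h\leadsto\gamma$ and $F_h(\gamma_h)\le C\int_0^T|\gamma''|^2$.

Regard $F_h$ as a functional of $w_h\mathbf 1_{Q_{1,h}}\in L^2(Q_T)$, with value $+\infty$ on all other functions. On a separable Hilbert space, every sequence of nonnegative quadratic forms has a subsequence that $\Gamma$-converges to a nonnegative quadratic form \cite[Theorems~8.5 and 11.10]{DM}. Fix such a subsequence, with limit $F$. By Step~1 and \eqref{eq:1d}, the domain of $F$ can be identified with $H^2(0,T)$, and
\[
c\int_0^T|\gamma''|^2\le F(\gamma)\le C\int_0^T|\gamma''|^2 .
\]
Moreover, $F(\gamma)\le\liminf F_h(w_h)$ whenever $w_h\leadsto\gamma$, and each $\gamma$ has a recovery sequence $v_h\leadsto\gamma$ with $F_h(v_h)\to F(\gamma)$. Apply the lower bound to $v_h+sw_h$, divide by $|s|$ and let $s\to0^\pm$. This shows that
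\begin{equation}\label{eq:pair}
F_h(v_h,w_h)\to F(\gamma,\tilde\gamma)\qquad\text{whenever }w_h\leadsto\tilde\gamma .
\end{equation}

\emph{Step 3: locality.} Let $\vartheta(t)$ be smooth, with $0\le\vartheta\le1$ and $\vartheta=1$ near $\operatorname{supp}\gamma''$. For a recovery sequence $v_h$, put $n_h:=v_h-\gamma_h\leadsto0$ and $v_h^\vartheta:=\gamma_h+\mathcal L_h(\vartheta n_h)$. Since $n_h$ is piecewise affine,
\[
\norm{D(\vartheta n_h-\mathcal L_h(\vartheta n_h))}_{Q_{1,h}}\le Ch\norm{n_h}_{H^1(Q_{1,h})}=o(h).
\]
By \eqref{eq:1d}, $\nabla\gamma_h=\vartheta\nabla\gamma_h$ on $Q_{1,h}$ for small $h$. Therefore $\norm{\nabla v_h^\vartheta-\vartheta\nabla v_h}_{Q_{1,h}}=o(h)$, and $v_h^\vartheta$ is again a recovery sequence for $\gamma$.

If $\gamma''$ and $\tilde\gamma''$ have disjoint supports, choose $\vartheta=0$ near $\operatorname{supp}\tilde\gamma''$. Then \eqref{eq:pair} gives $F(\gamma,\tilde\gamma)=\lim F_h(v_h^\vartheta,\tilde\gamma_h)=0$. Write $F(\gamma,\tilde\gamma)=\int_0^T(M\gamma'')\tilde\gamma''$ with a bounded self-adjoint operator $M$ on $L^2(0,T)$. By continuity, $M$ commutes with multiplication by the indicator of any interval. Hence $M$ is multiplication by $\mu:=M1$, and $c\le\mu\le C$.

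\emph{Step 4: test functions.} Let $\varphi\in Z$, and let $v_h$ be a recovery sequence for $\gamma=\gamma_\varphi$. Let $z_h$ be the extension of $(v_h-\gamma)|_{Q_{1,h}}$. With $\rho_h$ from \eqref{eq:rho}, put
\[
\varphi_h:=\mathcal J_h\bigl(\zeta\gamma+\rho_h(\varphi-\zeta\gamma)+z_h\bigr).
\]
The argument of $\mathcal J_h$ equals $v_h$ on $Q_{1,h}$. It tends to $\varphi$ in $H^1(Q_T)$ by \eqref{eq:strip}, because $\varphi-\zeta\gamma$ vanishes in $Q_1$. By Lemma~\ref{lem:int}(a), $\varphi_h$ has the same two properties. If $\varphi\in Z_0$ and $\gamma''=0$ near $t=0$, we use $v_h^\vartheta$ with $\vartheta(0)=0$ and include the bottom in $\Sigma$. Then also $\varphi_h(0)=0$.

\emph{Step 5: passage to the limit.} By \eqref{eq:denergy} and Step~1, every subsequence has a further subsequence along which $u_h$ and $p_h$ converge weakly in $L^2(0,T;H_0^1(\Omega))$ to some $u_\lambda,p_\lambda\in W_*$, with
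\[
u_h\leadsto\gamma_{u_\lambda},\qquad p_h\leadsto\gamma_{p_\lambda},\qquad u_h(T)\rightharpoonup\xi\ \text{ in }L^2(\Omega).
\]
Taking traces gives $\gamma_{u_\lambda}(0)=0$ and $\xi=\gamma_{u_\lambda}(T)$ in $\Omega_1(T)$. On $W_h$ we have
\begin{equation}\label{eq:split}
d_h(y,\varphi)=(\nabla y,\nabla\varphi)+(\kappa_1-1)h^2F_h(y,\varphi).
\end{equation}
Insert the test functions of Step~4 into \eqref{eq:disc} and use \eqref{eq:pair}. The second limit equation follows for all $\phi\in Z_0$ with $\gamma_\phi''=0$ near zero. Such functions are dense in $Z_0$ for the norm of $H^1(Q_T)\cap W_*$, as one sees by truncating $\gamma_\phi''$. So that equation holds on $U_*$. By \eqref{eq:ibp}, the first equation becomes
\begin{equation}\label{eq:weak}
(\xi,\varphi(T))_\Omega-b(\varphi,u_\lambda)+d_\lambda(u_\lambda+\eta^{-1}p_\lambda,\varphi)=0\qquad\forall\varphi\in Z.
\end{equation}

It remains to show that $u_\lambda\in U_*$. Let $u^0:=u_\lambda-\zeta\gamma_{u_\lambda}$, and test \eqref{eq:weak} with functions that vanish in $Q_1$. In the notation of Lemma~\ref{lem:par}, we find
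\[
\omega\hat u^0\in L^2(0,T;H_0^1(\Omega_2(0)))\cap H^1(0,T;H^{-1}(\Omega_2(0))),
\]
with $u^0(0)=0$ and $u^0(T)=\xi-(\zeta\gamma_{u_\lambda})(T)$. Approximate $\omega\hat u^0$ in this space by functions that are smooth in time and vanish at $t=0$. Transforming back and adding $\zeta\gamma_{u_\lambda}$ gives $w_n\in Z_0$ with $w_n\to u_\lambda$ in $W_*$ and $w_n(T)\to\xi$ in $L^2(\Omega)$.

The values $b(w_n,\varphi)$ converge uniformly on the unit ball of $W_*$. For the part $\varphi-\zeta\gamma_\varphi$ this holds by construction, and for $\zeta\gamma_\varphi$ it follows from \eqref{eq:ibp}. On $Z$ the limit is $(\xi,\varphi(T))_\Omega-b(\varphi,u_\lambda)$. Thus $u_\lambda\in U_*$, and \eqref{eq:weak} yields the first limit equation.

The limit system satisfies $\norm{u_\lambda}^2+\eta^{-1}d_\lambda(p_\lambda,p_\lambda)=(u_d,u_\lambda)$. This proves uniqueness, and hence weak convergence along the whole subsequence of Step~2. By \eqref{eq:denergy} and \eqref{eq:split}, it also gives
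\[
\eta\norm{u_h}^2+\norm{\nabla p_h}^2+(\kappa_1-1)h^2F_h(p_h)\ \longrightarrow\
\eta\norm{u_\lambda}^2+\norm{\nabla p_\lambda}^2+\lambda F(\gamma_{p_\lambda}).
\]
The lower limit of each term on the left is at least the corresponding term on the right, so each term converges. Therefore $u_h$ and $p_h$ converge strongly in $L^2(Q_T)$. The last assertion follows from \eqref{eq:lower} and Corollary~\ref{cor:generic}.
\end{proof}

\end{document}
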